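# A Short Proof of the Optimality Conditions for a Growth Model with Capital in the Utility Function

Claude

*Autonomous unpublished manuscript*

*We consider the finite-horizon growth model of Grindea and Samuel, with linear production, positive capital and utility $C^{1-\alpha}K^{\alpha}$, $0\le\alpha<1$. One formula for the performance shows that the conditions of the discrete maximum principle are necessary and sufficient, and that the optimum is unique when $\alpha>0$. Uniqueness was originally asserted for $\alpha=0$ too. It can fail there, and we determine exactly when. The three-phase behaviour of the optimal control follows without assuming that productivity exceeds depreciation.*

## 1. INTRODUCTION

A planner who values capital as well as consumption has an additional reason to invest. Kurz [5] studied such preferences in continuous time. Grindea and Samuel [4] built them into a discrete one-sector model, called MUBELIN. Their main result, Theorem 3.1 of [4], states that the necessary conditions for this model are also sufficient and that the optimal solution is unique.

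The proof in [4] is of Mangasarian's type [7]. It sums by parts the difference between two trajectories and derives a tangent-plane inequality for the utility as a function of two variables. It then treats zero consumption separately, and revisits both cases for uniqueness. Necessity is taken from the general maximum principle.

The proof below rests on a different observation:

> All solutions of the necessary conditions have the same performance. An optimum exists and is one of them. Hence all of them are optimal.

Necessity comes from the same formula as sufficiency. The only tools are the existence of a maximum on a compact set and the derivative test for a concave function of one variable.

We know no other published proof of this particular theorem, but two general methods can be adapted to it.

a) *Concavity theorems.* That of Domínguez Corella and Hernández-Lerma [3, Theorem 18] requires a performance that is concave in the controls, which fails here already for two periods and $\alpha=0$. Working with consumption and capital instead brings back the two-variable concavity used in [4]. Arrow's criterion [1] asks only for concavity of the maximized Hamiltonian, but its proof again estimates the difference between two trajectories.

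b) *Dynamic programming.* This is the closest approach, and it also gives a short argument. Homogeneity reduces the value function to one coefficient per period, as in Samuelson [8]. Li and Bertsekas [6, Example 2.1] treat infinite-horizon problems with the same bilinear structure. Our recursion (4) is the Bellman recursion for that coefficient. Along this route one proves that the recursion bounds the performance of every admissible control, and then identifies its solution with the adjoint variable. We dispense with the bound, and work with the adjoint variable alone.

The ingredients of our proof are classical. Combining existence with necessary conditions is what Clarke [2] calls the deductive method. Writing the adjoint variable as a sum over future periods is also standard; see [3, formula (29)]. What we add is the remark that, in this model, these two devices leave nothing to estimate.

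## 2. THE CONTROL SYSTEM

### 2.1. Description of the model

The data are a horizon $N\ge1$, an initial capital $K_0>0$, a productivity $\beta>0$, a depreciation rate $\mu$, an exponent $0\le\alpha<1$, and bounds $0\le\gamma<\delta\le1$ on the rate of investment. As in the proof in [4], we take

$$1-\mu+\beta\gamma>0,$$

which is automatic when $\mu<1$. For $v\in[\gamma,\delta]$ put

$$a(v)=1-\mu+\beta v,\qquad r(v)=[\beta(1-v)]^{1-\alpha}.$$

Rates of investment $u_0,\dots,u_{N-1}$ determine capital and consumption by

$$K_{n+1}=a(u_n)K_n,\qquad C_n=\beta(1-u_n)K_n .$$

Thus every $K_n$ is positive. With $\mathcal U(C,K)=C^{1-\alpha}K^\alpha$, the performance is

$$V(u)=\sum_{n=0}^{N-1}\mathcal U(C_n,K_n)=\sum_{n=0}^{N-1}K_n\,r(u_n).$$

### 2.2. Statement of the optimum problem

*Definition 1*

A *control* is a point $u$ of the cube $[\gamma,\delta]^N$. It is *optimal* if it maximizes $V$ on this cube.

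*Definition 2*

A control is *extremal* if there are numbers $\psi_{-1},\dots,\psi_{N-1}$ such that, for $n=0,\dots,N-1$,

a) $\psi_{n-1}=\psi_n(1-\mu+\beta u_n)+\beta(1-u_n)\,\mathcal U_C+\mathcal U_K$;

b) $\beta K_n(\psi_n-\mathcal U_C)(v-u_n)\le0$ for all $v\in[\gamma,\delta]$;

c) $\psi_{N-1}=0$.

The partial derivatives are evaluated at $(C_n,K_n)$.

These are conditions a), b), c) of [4, Section 3.2]. For $n=0$, equation a) merely defines $\psi_{-1}$. If $\alpha>0$ and $u_n=1$, then $\mathcal U_C=+\infty$ and, as in [4], condition b) is violated.

## 3. NECESSARY AND SUFFICIENT CONDITIONS FOR OPTIMALITY

### 3.1. The conditions per unit of capital

The Hamiltonian per unit of capital is

$$h(p,v)=r(v)+p\,a(v).$$

It is concave in $v$, and strictly concave if $\alpha>0$.

Since $\mathcal U_C=(1-\alpha)[\beta(1-u_n)]^{-\alpha}$ and $\mathcal U_K=\alpha\,r(u_n)$, conditions a) and c) read

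$$\psi_{N-1}=0,\qquad \psi_{n-1}=h(\psi_n,u_n).\tag{1}$$

We use (1) to attach a sequence $\psi$ to every control, extremal or not.

Since $\beta(\psi_n-\mathcal U_C)=\frac{\partial h}{\partial v}(\psi_n,u_n)$ and $K_n>0$, condition b) is the derivative test for

$$u_n\ \text{ maximizes }\ h(\psi_n,\cdot)\ \text{ on }[\gamma,\delta].\tag{2}$$

When $\alpha>0$ and $u_n=1$, the slope is $-\infty$ and both b) and (2) fail. So a control is extremal exactly when (2) holds for every $n$.

### 3.2. Necessity, sufficiency and uniqueness

**Theorem 3.1**

*Under the assumptions of Section 2.1, an optimal control exists, and a control is optimal if and only if it is extremal. If $\alpha>0$, the optimal control, and with it the optimal trajectory, is unique.*

*Proof*

For any control, (1) gives $K_n\psi_{n-1}=K_nr(u_n)+K_{n+1}\psi_n$. Hence $K_n\psi_{n-1}$ is the total utility from period $n$ onwards, that is,

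$$V(u)=\sum_{j<n}K_j\,r(u_j)+K_n\,h(\psi_n,u_n),\qquad n=0,\dots,N-1.\tag{3}$$

*Necessity.* Changing $u_n$ alone affects neither $K_0,\dots,K_n$, which are computed forwards, nor $\psi_n$, which is computed backwards. As $K_n>0$, formula (3) shows that an optimal control satisfies (2).

*Sufficiency.* For an extremal control, (1) and (2) give

$$\psi_{N-1}=0,\qquad \psi_{n-1}=\max_{\gamma\le v\le\delta}h(\psi_n,v).\tag{4}$$

The control does not appear in (4). So all extremal controls have the same $\psi$ and, by (3) with $n=0$, the same performance $K_0\psi_{-1}$. The continuous function $V$ attains its maximum on the cube, and by necessity it does so at an extremal control. Therefore every extremal control is optimal.

*Uniqueness.* If $\alpha>0$, then $h(\psi_n,\cdot)$ is strictly concave, so (4) and (2) determine every $u_n$. ∎

*REMARK*

The statement in [4] claims uniqueness for $\alpha=0$ as well, and this is false. Take $\alpha=0$, $N=2$, $\beta=1$, $\gamma=0$ and $0\le\mu<1$. Then

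$$V(u_0,u_1)=K_0\big[(1-u_0)+(1-\mu+u_0)(1-u_1)\big]\le K_0(2-\mu),$$

with equality at $(u_0,0)$ for every $u_0\in[0,\delta]$. The strict inequalities used in [4] carry a factor $\alpha$ and are lost in this case. Proposition 4.2 gives the exact condition for uniqueness.

## 4. QUALITATIVE PROPERTIES OF THE MODEL

From now on $\psi$ denotes the solution of (4). If each $u_n$ maximizes $h(\psi_n,\cdot)$, backward induction shows that the sequence attached to $u$ by (1) is this same $\psi$. By Theorem 3.1, the optimal controls are therefore exactly those obtained by choosing a maximizer of $h(\psi_n,\cdot)$ for each $n$.

**Proposition 4.1**

*We have $\psi_{-1}>\psi_0>\dots>\psi_{N-1}=0$.*

*Proof*

The map $p\mapsto\max_v h(p,v)$ is strictly increasing, because $a>0$. Apply it repeatedly to the inequality $\psi_{N-2}=r(\gamma)>0=\psi_{N-1}$. ∎

**Proposition 4.2**

*Let $\alpha=0$. The optimal control is unique unless*

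$$\beta(1-\gamma)\sum_{j=0}^{m-1}(1-\mu+\beta\gamma)^j=1\quad\text{for some } m\in\{1,\dots,N-1\}.\tag{5}$$

*If (5) holds, then, with $k=N-1-m$, the optimal controls are those with $u_n=\delta$ for $n<k$, $u_n=\gamma$ for $n>k$, and $u_k$ arbitrary in $[\gamma,\delta]$.*

*Proof*

Now $h(p,\cdot)$ is affine with slope $\beta(p-1)$. Its only maximizer is $\gamma$ if $p<1$ and $\delta$ if $p>1$, while for $p=1$ every point is a maximizer. So uniqueness fails exactly when $\psi_k=1$ for some $k\ge0$.

Let $q_m$ be the left side of (5), so that $q_0=0$ and $q_{m+1}=h(q_m,\gamma)$. By (4), $\psi_{N-1-m}=q_m$ up to and including the first $m$, if any, for which $q_m\ge1$. Both sequences increase strictly with $m$, so both exceed $1$ afterwards. Hence $\psi_{N-1-m}=1$ if and only if $q_m=1$. In that case Proposition 4.1 gives $\psi_n>1$ for $n<k$ and $\psi_n<1$ for $n>k$. ∎

The next result contains Theorem 4.1 of [4] and its corollary, which were derived there from propositions assuming $\beta>\mu$. We do not need that hypothesis. The first step is the usual exchange argument of monotone comparative statics [9].

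**Theorem 4.1**

*Under the assumptions of Section 2.1, every optimal control satisfies*

$$u_0\ge u_1\ge\dots\ge u_{N-1}=\gamma .$$

*It thus equals $\delta$ in a first phase, lies in $(\gamma,\delta)$ in a second, and equals $\gamma$ in a third. The first two phases may be empty. Within the second phase the control is strictly decreasing.*

*Proof*

Adding the inequalities $h(\psi_n,u_n)\ge h(\psi_n,u_{n+1})$ and $h(\psi_{n+1},u_{n+1})\ge h(\psi_{n+1},u_n)$ gives

$$\beta(\psi_n-\psi_{n+1})(u_n-u_{n+1})\ge0 .$$

So $u_n\ge u_{n+1}$ by Proposition 4.1. Since $h(0,\cdot)=r$ is strictly decreasing, $u_{N-1}=\gamma$.

At an interior maximizer, $\psi_n=(1-\alpha)[\beta(1-u_n)]^{-\alpha}$. Two equal rates in the second phase would therefore give two equal values of $\psi$, contrary to Proposition 4.1. ∎

## 5. ALGORITHM FOR SOLVING THE MODEL

The backward procedure of [4, Section 5] can be written as a single loop.

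Step 1) Set $\psi_{N-1}=0$ and $u_{N-1}=\gamma$.

Step 2) For $n=N-2,\dots,0$, compute $\psi_n=h(\psi_{n+1},u_{n+1})$, which is positive. If $\alpha>0$, take

$$u_n=\min\left\{\delta,\ \max\left\{\gamma,\ 1-\frac1\beta\left(\frac{1-\alpha}{\psi_n}\right)^{1/\alpha}\right\}\right\}.$$

If $\alpha=0$, take $u_n=\gamma$ when $\psi_n\le1$ and $u_n=\delta$ otherwise.

Step 3) Compute $K_n$ and $C_n$ forwards. The optimal performance is $K_0\,h(\psi_0,u_0)$.

Each $u_n$ maximizes $h(\psi_n,\cdot)$, so the result is optimal by Theorem 3.1.

## 6. CONCLUSIONS

As a check, take the data of Run II in [4]: $N=30$, $\beta=0.33$, $\mu=0.05$, $\gamma=0.1$, $\delta=0.4$.

- For $\alpha=0.5$ the algorithm gives $\psi_{28}\approx0.545$ and $\psi_{27}\approx1.081$. Hence $u_{28}=0.1$ and $u_{27}\approx0.351$, in agreement with variant II.5.
- For $\alpha=0$ it gives $\psi_{26}\approx0.876$ and $\psi_{25}\approx1.158$. Hence the optimum is unique and switches from $0.4$ to $0.1$ after period $25$, in agreement with variant II.10.

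Concavity served in Section 3 only to rewrite b) as (2) and to obtain uniqueness. The equivalence of (2) with optimality therefore holds, by the same proof, for any nonempty compact set of rates and any continuous functions $r$ and $a>0$.

## REFERENCES

1. ARROW, K. J., KURZ, M.: *Public Investment, the Rate of Return, and Optimal Fiscal Policy.* Johns Hopkins Press, 1970.
2. CLARKE, F.: *Functional Analysis, Calculus of Variations and Optimal Control.* Springer, 2013.
3. DOMÍNGUEZ CORELLA, A., HERNÁNDEZ-LERMA, O.: *The Maximum Principle for Discrete-Time Control Systems and Applications to Dynamic Games.* arXiv:2601.11395.
4. GRINDEA, S., SAMUEL, J.: *An Economic Growth Model with Objective Function Depending Explicitly on the Level of Capital.* Bucharest University, paper dated 16 February 1976.
5. KURZ, M.: *Optimal Economic Growth and Wealth Effects.* International Economic Review, 9, 1968, pp. 348–357.
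6. LI, Y., BERTSEKAS, D.: *Semilinear Dynamic Programming: Analysis, Algorithms, and Certainty Equivalence Properties.* arXiv:2501.04668.
7. MANGASARIAN, O. L.: *Sufficient Conditions for the Optimal Control of Nonlinear Systems.* SIAM Journal on Control, 4, 1966, pp. 139–152.
8. SAMUELSON, P. A.: *Lifetime Portfolio Selection by Dynamic Stochastic Programming.* Review of Economics and Statistics, 51, 1969, pp. 239–246.
9. TOPKIS, D. M.: *Minimizing a Submodular Function on a Lattice.* Operations Research, 26, 1978, pp. 305–321.
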